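\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Observation}[Theorem]{Observation}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\mean}[2]{\left\langle #1\right\rangle_{#2}}

\title{The $\beta$ matrices with recurrent digits:\\ a lower bound for the outliers and a periodicity criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the eigenvalues of the matrices $\hat B_n=T_n(e^{\ii\theta})-e_1e^T+v\,(z_1,\dots,z_n)$, where $v_j=\beta^{-j}$, $\beta>1$, and $z$ is an infinite sequence of zeros and ones. Let $\nu(\epsilon)$ be the upper limit, as $n\to\infty$, of the number of eigenvalues at distance more than $\epsilon$ from the unit circle. When all the digits equal one, it is known that $\nu(\epsilon)\le 2$ for every $\epsilon$. We prove that, for every $\beta>1$ and every recurrent $z$, the function $\nu$ is bounded if and only if $z$ is periodic. If $z$ is recurrent and not periodic, then for each $\gamma>0$ we have $\nu(\epsilon)\ge\epsilon^{-1}(\log(1/\epsilon))^{-1-\gamma}$ along a sequence $\epsilon\to0$. This matches the general upper bound up to logarithmic factors. For arbitrary $z$, we show that the sum of the distances of all the eigenvalues from the circle is bounded in $n$ if and only if $z$ is eventually periodic. The main tool is a two-value criterion for bounded Nevanlinna characteristic in the disk. Applications to Parry polynomials are also given.
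\end{abstract}

\section{Introduction}

Take the shift matrix $T_n(e^{\ii\theta})$, $\ii^2=-1$, and correct it by a matrix of rank at most two, built from a parameter $\beta>1$ and from the first $n$ terms of a sequence $z$ of zeros and ones. The eigenvalues of the resulting $\beta$ matrices gather near the unit circle, and those at distance more than $\epsilon$ from it are called outliers. Schiavoni Piazza, Meadon, and Serra-Capizzano \cite{SMS} treated the sequence $z=111\ldots$ They proved that, for each $\epsilon>0$ and all large $n$, there are no outliers if $\beta\ge2$ and at most two if $1<\beta<2$. This says more than strong clustering, because the bound does not depend on $\epsilon$. General digits are left as an open question in \cite[Section 5]{SMS}. Here we ask which digits allow a bound independent of $\epsilon$, and how many outliers must appear when there is no such bound.

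The question has a counterpart for the $\beta$ map $x\mapsto\beta x \bmod 1$. There the digits code the orbit of $1$, they are eventually periodic exactly when $\beta$ is a Parry number \cite{Parry}, and Parry polynomials take the place of characteristic polynomials. Besides \cite{SMS}, the closest results known to us are the following.
\begin{itemize}
\item Verger-Gaugry \cite[Theorem 3.2]{VG} shows, by estimating the Mahler measure, that for bounded $\beta$ a Parry polynomial of degree $n$ has $O(\epsilon^{-1}\log n)$ roots at distance more than $\epsilon$ from the circle.
\item By Jensen's formula, a polynomial with constant term $1$ and bounded coefficients has $O(\epsilon^{-1}\log(1/\epsilon))$ zeros in $|t|<1-\epsilon$. Erd\'elyi \cite{Erd} constructs polynomials for which this order is attained.
\item Flatto, Lagarias, and Poonen \cite{FLP} find a dense set of $\beta$ for which the zeta function of the $\beta$ map has infinitely many poles in the unit disk. Suzuki \cite[Theorem 2.12]{Suz} deduces that having at least any given number of poles is an open and dense property of $\beta$.
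\end{itemize}
The lower bounds in this list concern specially constructed or generic digits. They do not exclude a bounded number of outliers for a given highly ordered sequence, such as the Fibonacci or the Thue--Morse sequence.

Our main finding excludes it for all recurrent sequences that are not periodic, and for every $\beta>1$. A sequence is recurrent if each of its blocks occurs infinitely often. For such digits the number of outliers, taken as an upper limit in $n$, is either bounded or of size $\epsilon^{-1+o(1)}$ along a sequence $\epsilon\to0$, and the first case occurs exactly for periodic digits. Thus, among recurrent sequences, a bound of the kind found in \cite{SMS} extends to the periodic ones and no further. For an arbitrary sequence that is not eventually periodic, we obtain the same lower bound for almost every $\beta$, and we show for every $\beta$ that the total distance of the spectrum from the circle is unbounded.

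Section \ref{sec:def} fixes the notation. Section \ref{sec:tools} recalls the results we quote and explains the method. Section \ref{sec:main} contains the main theorem and its proof. Section \ref{sec:end} gives an example on sharpness, the application to Parry polynomials, and open problems.

\section{Notations and Definitions}\label{sec:def}

We write $\D$ for the open unit disk, $S^1$ for its boundary, and $d(\lambda)=\bigl||\lambda|-1\bigr|$. Eigenvalues and zeros are counted with multiplicity. The Toeplitz matrix $T_n(e^{\ii\theta})$ has ones on the first subdiagonal and zeros elsewhere.

\begin{Definition}
Let $\beta>1$ and $z=(z_j)_{j\ge1}\in\{0,1\}^{\N}$. In $\mathbb{C}^n$, let $e_1$ be the first canonical vector, $e$ the vector of all ones, and $v=(\beta^{-1},\dots,\beta^{-n})^T$. The $\beta$ matrix of order $n$ with digits $z$ is
\[
\hat B_n=T_n(e^{\ii\theta})-e_1e^T+v\,(z_1,\dots,z_n).
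\]
\end{Definition}

\begin{Definition}
With $\lambda$ running over the eigenvalues of $\hat B_n$, the \emph{number of outliers}, the \emph{mass of the outliers}, and the \emph{total distance} are
\[
\nu(\epsilon)=\limsup_{n\to\infty}\#\{\lambda:d(\lambda)>\epsilon\},\qquad
\mu(\epsilon)=\limsup_{n\to\infty}\sum_{d(\lambda)>\epsilon}d(\lambda),\qquad
\Delta_n=\sum_\lambda d(\lambda).
\]
Strong clustering at $S^1$ means that $\nu(\epsilon)<\infty$ for each $\epsilon>0$.
\end{Definition}

\begin{Definition}
Let $z$ be a sequence over a finite alphabet. A \emph{limit word} of $z$ is a termwise limit $w=(w_0,w_1,\dots)$ of the reversed prefixes $(z_n,z_{n-1},\dots)$ along a subsequence $n\to\infty$. The set $\Omega(z)$ of limit words is nonempty and compact in the product topology, and the shift $\sigma w=(w_1,w_2,\dots)$ maps it into itself.
\end{Definition}

The mean of a function $u$ on the circle $|t|=r$ is $\mean{u}{r}$, and $\mathrm d\omega$ is area measure. For $h$ meromorphic in $\D$ we use the Nevanlinna functions $m(r,h)=\mean{\log^+|h|}{r}$, $N(r,h)$, and $T(r,h)=m(r,h)+N(r,h)$, as in \cite[Chapter 1]{Hay}. The function $h$ has \emph{bounded characteristic} if $T(r,h)$ is bounded as $r\to1$. Such functions form a field containing the rational functions. The spherical derivative and the Ahlfors--Shimizu characteristic are
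\[
h^\#=\frac{|h'|}{1+|h|^2},\qquad T_0(r,h)=\frac1\pi\int_{|t|<r}(h^\#)^2\log\frac r{|t|}\dd\omega .
\]
If $h(t)=\alpha t^s+\cdots$ at the origin, with $\alpha\neq0$ and $s\in\mathbb Z$, then
\begin{equation}\label{fmt}
T(r,1/h)=T(r,h)-\log|\alpha|,\qquad |T_0(r,h)-T(r,h)|\le\log2+\bigl|\log|\alpha|\bigr|.
\end{equation}
Finally, for $h\not\equiv0$ holomorphic in $\D$, the \emph{Blaschke sum} $\Bl(h)$ is the sum of $1-|\lambda|$ over the zeros of $h$ with $0<|\lambda|<1$.

\section{Clustering Tools}\label{sec:tools}

Besides textbook complex analysis, we use two classical theorems.

\begin{Theorem}[Cantor \cite{Can}]\label{cantor}
A power series with integer coefficients that represents a function of bounded characteristic in $\D$ is rational.
\end{Theorem}

The coefficients of a rational series eventually obey a linear recurrence. If they take finitely many values, they are therefore eventually periodic.

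\begin{Theorem}[Ahlfors \cite{Ahl}; see also {\cite[Chapter 5]{Hay}}]\label{ahlfors}
Let $h$ be nonconstant and meromorphic in $\D$, and suppose that $h(t)\in\{0,1,\infty\}$ at no more than $n$ points $t$. Then, with an absolute constant $C$,
\[
\frac1\pi\int_{|t|<r}(h^\#)^2\dd\omega\le n+C\int_{|t|=r}h^\#\,|\mathrm dt|,\qquad 0<r<1 .
\]
\end{Theorem}

As in \cite{SMS}, we pass from the characteristic polynomials to limit functions in $\D$ and apply Hurwitz' theorem. For general digits there is one limit function $F_w$ for each limit word $w$, and its zeros cannot be computed. (Limit words are the analogue of the right limits used by Breuer and Simon \cite{BS} for natural boundaries.) However, $F_w-tF_{\sigma w}$ is a polynomial. So, if outliers are scarce, then $F_w$ rarely meets either of two targets, namely zero and that polynomial. Nevanlinna's second main theorem then gives $T(r,F_w)=O(\log\frac1{1-r})$, but this holds for every series with bounded coefficients.

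We remove the logarithm by comparing $F_w$ with a second limit function that agrees with it to high order. The idea of comparing sequences with a long common block goes back to proofs of Szeg\H{o}'s theorem on series with finitely many distinct coefficients, in particular Helson's \cite{Hel}. It also appears in the work of Dufresnoy and Pisot on limit points of Pisot numbers (see \cite{Ber}).

\section{Main Results}\label{sec:main}

\begin{Theorem}\label{main}
Let $z\in\{0,1\}^\N$.
\begin{enumerate}
\item[(i)] If $z$ is eventually periodic, then for every $\beta>1$ the quantities $\nu(\epsilon)$, $\mu(\epsilon)$, and $\Delta_n$ are bounded independently of $\epsilon$ and $n$.
\item[(ii)] Suppose that $z$ is recurrent and not periodic or, more generally, that $\Omega(z)$ is uncountable. Then for every $\beta>1$
\begin{equation}\label{lower}
\lim_{\epsilon\to0}\mu(\epsilon)=\infty,\qquad
\limsup_{\epsilon\to0}\ \epsilon\Bigl(\log\frac1\epsilon\Bigr)^{1+\gamma}\nu(\epsilon)=\infty\quad\text{for all }\gamma>0 .
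\end{equation}
\item[(iii)] If $z$ is not eventually periodic, then $\Delta_n+\Delta_{n+1}\to\infty$ for every $\beta>1$, and \eqref{lower} holds for Lebesgue almost every $\beta>1$.
\end{enumerate}
\end{Theorem}

We first compute the characteristic polynomials and their limits. Two estimates for meromorphic functions then lead to Proposition \ref{key}, which is the core of part (ii). The proof of the theorem closes the section. Put
\[
q_n(t)=\sum_{j=0}^nt^j,\qquad A_n=\sum_{j=1}^nz_j\beta^{-j},\qquad V_n=\sum_{j=0}^n\beta^{-j},
\]
and let $A$ and $V=\beta/(\beta-1)$ be the limits of $A_n$ and $V_n$.

\begin{Lemma}\label{charpoly}
The polynomial $P_n(t)=(t-\beta)\det(tI-\hat B_n)$ is given by
\[
P_n(t)=(t-\beta-A_n)\,q_n(t)+V_n\sum_{j=1}^nz_jt^{n-j}.
\]
\end{Lemma}

\begin{proof}
The matrix $C_n=T_n(e^{\ii\theta})-e_1e^T$ is a companion matrix of $q_n$. Let $(t-\beta)q_n(t)\ne0$. With the auxiliary unknown $x_0=-\sum_{j=1}^nx_j$, the system $(tI-C_n)x=v$ reads $tx_j-x_{j-1}=\beta^{-j}$ for $1\le j\le n$. The numbers
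\[
x_j=\frac1{t-\beta}\Bigl(\beta^{-j}-\frac{V_n\,t^{n-j}}{q_n(t)}\Bigr),\qquad 0\le j\le n,
\]
satisfy this recurrence and have sum zero, so they solve the system. The claim follows from $\det(tI-\hat B_n)=q_n(t)\bigl(1-\sum_{j=1}^nz_jx_j\bigr)$.
\end{proof}

The polynomials $P_n$ are monic with uniformly bounded coefficients, so the eigenvalues are bounded in terms of $\beta$. Along a subsequence that defines $w\in\Omega(z)$, the $P_n$ converge locally uniformly in $\D$ to
\begin{equation}\label{Fw}
F_w(t)=\frac{t-\beta-A}{1-t}+V\sum_{j\ge0}w_jt^j .
\end{equation}
The eigenvalues outside $S^1$ are described by the reversed polynomials $G_n(t)=t^{n+1}P_n(1/t)$. Locally uniformly in $\D$,
\begin{equation}\label{Gn}
G_n(t)=\bigl(1-(\beta+A_n)t\bigr)q_n(t)+V_n\sum_{j=1}^nz_jt^{j+1}\ \longrightarrow\ G(t)=\frac{1-(\beta+A)t}{1-t}+V\sum_{j\ge1}z_jt^{j+1}.
\end{equation}
We have $G_n(0)=G(0)=1$. For $n\ge2$, the coefficients of $t$ and $1$ in $P_n$ differ by $1+V_n(z_{n-1}-z_n)$, which has modulus at least $1/\beta$. Hence $\max_{|t|\le1/2}|P_n|\ge1/(4\beta)$, and no $F_w$ vanishes identically.

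\begin{Observation}\label{upper}
The standard Jensen bound (compare \cite{Erd}) takes the following form. For $n\ge2$, $0\le\epsilon\le1$, and $r=1-\epsilon/4$,
\begin{equation}\label{jensen}
\sum_{d(\lambda)>\epsilon}d(\lambda)\le C_\beta\bigl(1+m(r,P_n)+m(r,G_n)\bigr).
\end{equation}
Indeed, let $h$ be $P_n$ or $G_n$, and apply the Poisson--Jensen formula in $|t|<r$ at a point $|t_0|\le1/2$ with $|h(t_0)|\ge1/(4\beta)$. The Green function with pole $t_0$ is at least a constant times $r-|t|$, so the zeros $\zeta$ of $h$ satisfy $\sum(r-|\zeta|)^+\le C_\beta(1+m(r,h))$. An eigenvalue with $d(\lambda)>\epsilon$ gives a zero $\zeta=\lambda$ of $P_n$, or a zero $\zeta=1/\lambda$ of $G_n$, with $d(\lambda)\le C_\beta(r-|\zeta|)$.

Since $|P_n|$ and $|G_n|$ are at most $C_\beta/(1-|t|)$ in $\D$, for every $z$ and $0<\epsilon\le 1$ we get
\[
\nu(\epsilon)\le\mu(\epsilon)/\epsilon\le C_\beta\,\epsilon^{-1}\log(2/\epsilon).
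\]
So the power of $\epsilon$ in \eqref{lower} is optimal.
\end{Observation}

The next lemma is a variant of the lemma on the logarithmic derivative (compare \cite{GG}). We include a proof because we also need one more derivative.

\begin{Lemma}\label{logder}
Let $h=\alpha t^s+\cdots$, $\alpha\ne0$, be meromorphic in $\D$, and let $1/2\le\rho<R<1$ and $\delta=R-\rho$. Suppose that $2$, $|s|$, $T(R,h)$, and $T(R,1/h)$ are all at most $\tau$. For every $\Lambda\ge1$, the inequalities
\[
\delta\,|h'/h|\le\Lambda,\qquad \delta^2\,|(h'/h)'|\le\Lambda^2
\]
hold at $t=\rho e^{\ii\theta}$ outside a set of $\theta$ of measure at most $C\tau\Lambda^{-1/2}$. Moreover $m(\rho,\delta h'/h)\le C\log\tau$. Here $C$ is absolute.
\end{Lemma}

\begin{proof}
Put $R_1=\rho+\delta/2$. The hypothesis implies that $h$ has $n\le C\tau/\delta$ zeros and poles $\lambda$ in $|t|<R_1$, and that $\mean{|\log|h||}{R_1}\le C\tau$. With $\zeta=R_1e^{\ii\phi}$, the differentiated Poisson--Jensen formula is
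\[
\frac{h'(t)}{h(t)}=\frac1{\pi}\int_{-\pi}^{\pi}\frac{\zeta\log|h(\zeta)|}{(\zeta-t)^2}\dd\phi+\sum_\lambda\pm K_\lambda(t),
\]
where
\[
K_\lambda(t)=\frac1{t-\lambda}+\frac{\bar\lambda}{R_1^2-\bar\lambda t}=\frac{R_1^2-|\lambda|^2}{(t-\lambda)(R_1^2-\bar\lambda t)} .
\]
On $|t|=\rho$, the integral term and its derivative have $L^1$ norms at most $C\tau/\delta$ and $C\tau/\delta^2$.

For any $\lambda$ and $u>0$, the set $\{\theta:|t-\lambda|\le u\}$ has measure at most $Cu$. Discard the $\theta$ for which $|t-\lambda|<\delta/\Lambda$ for some $\lambda$. They have measure at most $C\tau/\Lambda$. Call the remaining set $\Theta$.

Fix $\lambda$ and put $\kappa=R_1-|\lambda|$. Since $|R_1^2-\bar\lambda t|\ge R_1\max\{\kappa,|t-\lambda|\}$, we have
\[
|K_\lambda(t)|\le\frac{2\kappa}{|t-\lambda|\max\{\kappa,|t-\lambda|\}},\qquad |K_\lambda'(t)|\le\frac2{|t-\lambda|^2}.
\]
On $\Theta$ we have $|t-\lambda|\ge\max\{\delta/\Lambda,\ \kappa-\delta/2\}\ge\kappa/(2\Lambda)$. Summing over dyadic ranges of $|t-\lambda|$ gives $\int_\Theta|K_\lambda|\le C\log(2\Lambda)$ and $\int_\Theta|K'_\lambda|\le C\Lambda/\delta$. Therefore
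\[
\int_\Theta\delta\,|h'/h|\dd\theta\le C\tau\log(2\Lambda),\qquad \int_\Theta\delta^2|(h'/h)'|\dd\theta\le C\tau\Lambda ,
\]
and Markov's inequality proves the first claim. The second follows from
\[
m(\rho,\delta h'/h)\le\int_1^\infty\min\{1,C\tau\Lambda^{-1/2}\}\frac{\mathrm d\Lambda}\Lambda\le C\log\tau. \qedhere
\]
\end{proof}

The second estimate says that a function which rarely takes three values has little spherical area on any thin set. Its local form is a standard consequence of Ahlfors' theory (see \cite[Chapter VI]{Tsu}).

\begin{Lemma}\label{area}
Let $h$ be nonconstant and meromorphic in $\D$, and let $J$ be the sum of $1-|t|$ over the distinct points $t$ at which $h(t)\in\{0,1,\infty\}$. For every measurable $X\subset\D$, with $C$ absolute,
\[
\int_X(h^\#)^2(1-|t|)\dd\omega\le C\int_X\frac{\mathrm d\omega}{1-|t|}+CJ .
\]
\end{Lemma}

\begin{proof}
First suppose that there are only $n$ such points, and put $a(r)=\frac1\pi\int_{|t|<r}(h^\#)^2\dd\omega$. If $a(1/2)>n$, then Theorem \ref{ahlfors} and the Cauchy--Schwarz inequality give $(a(r)-n)^2\le Ca'(r)$ for $1/2\le r<1$. Integrating $a'/(a-n)^2$ shows that $a(1/2)-n\le C$. So $a(1/2)\le n+C$ in all cases. If $n=0$, the theorems of Montel and Marty give the pointwise bound $h^\#\le C$ on $|t|\le1/2$.

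For the general case, choose points $t_i$, with $x_i=1-|t_i|$, so that the disks $D_i=\{|t-t_i|<x_i/4\}$ cover $\D$ and the doubled disks $2D_i$ have bounded overlap. On $2D_i$ the quantity $1-|t|$ is comparable to $x_i$. Let $n_i$ be the number of points of $2D_i$ at which $h\in\{0,1,\infty\}$, and apply the first paragraph to $2D_i$ after rescaling. If $n_i=0$, then $(h^\#)^2(1-|t|)\le C/(1-|t|)$ on $D_i$. If $n_i\ge1$, then the whole of $D_i$ contributes at most $Cx_in_i$ to the integral. Finally, $\sum_ix_in_i\le CJ$.
\end{proof}

\begin{Proposition}\label{key}
Let $F$ be holomorphic in $\D$ and not a polynomial, and let $c\not\equiv0$ be a polynomial. For $k$ in an infinite set of positive integers, let $F_k=F+t^kE_k$, where the $E_k$ are holomorphic and locally uniformly bounded in $\D$, and $\inf_k|E_k(0)|>0$. If
\[
\limsup_{k\to\infty}\ \bigl(\Bl(F_k)+\Bl(F_k-c)\bigr)<\infty,
\]
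then $F$ has bounded characteristic.
\end{Proposition}

\begin{proof}
Throughout, $k$ is large and $C$ denotes constants independent of $k$. Put
\[
f=F/c,\qquad g=F_k/c,\qquad D=E_k/c,\qquad\text{so that}\quad g-f=t^kD,
\]
and
\[
r=1-\frac1k,\qquad R=1-\frac1{2k},\qquad \tau=2+T_0(R,f)+T_0(R,g).
\]
We will prove that $\tau\le C\log\tau$. Then $\tau$ is bounded, and since $R\to1$, the function $f$, and hence $F$, has bounded characteristic.

Call a function $\alpha t^s+\cdots$, depending on $k$, \emph{tame} if $|s|+|\log|\alpha||\le C$. For tame functions the correction terms in \eqref{fmt} are bounded, and so is the contribution of the origin to the counting functions at radii at least $1/2$. The five functions $f,f-1,g,g-1,D$ are tame, because $F_k$ and $F_k-c$ have the same lowest order terms as $F$ and $F-c$.

Since $F_k\to F$ locally uniformly, Hurwitz' theorem shows that $\Bl(F)+\Bl(F-c)<\infty$, and that the nonzero zeros of $F_k$ and $F_k-c$ stay away from the origin. Thus
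\begin{equation}\label{few}
N(R,h)+N(R,1/h)\le C\qquad\text{for } h=f,\ f-1,\ g,\ g-1 .
\end{equation}
Since $R^{-k}\le2$, we also have $T(R,D)\le C\tau$. So Lemma \ref{logder} applies to all five functions, with $C\tau$ in place of $\tau$.

\emph{Step 1: an auxiliary function of small characteristic.} For $a=0,1$ define
\[
U_a=\frac1{kt^{k-1}}\Bigl(\frac{g'}{g-a}-\frac{f'}{f-a}\Bigr).
\]
With $u=t^kD/(g-a)$ we have $(f-a)/(g-a)=1-u$. The bracket therefore equals $\frac{u}{1-u}\cdot\frac{u'}u$, which gives
\begin{equation}\label{Ua}
U_a=\frac{D}{f-a}\,(1+\eta_a),\qquad \eta_a=\frac tk\Bigl(\frac{D'}D-\frac{g'}{g-a}\Bigr).
\end{equation}
As $\eta_a(0)=O(1/k)$, the functions $U_a$ are tame. By the definition of $U_a$, its nonzero poles are simple and lie among the zeros and poles of $f-a$ and $g-a$. Hence $N(r,U_a)\le C$ by \eqref{few}. Since $r^{k-1}\ge1/3$ and $R-r=1/(2k)$, Lemma \ref{logder} gives $m(r,U_a)\le C\log\tau$. By \eqref{fmt} and \eqref{Ua}, the quotient $Q=U_0/U_1$ satisfies
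\begin{equation}\label{Q}
T_0(r,Q)\le C\log\tau,\qquad \frac{f-1}f=Q\,\Pi,\qquad\text{where } \Pi=\frac{1+\eta_1}{1+\eta_0}.
\end{equation}

\emph{Step 2: the good points.} For $1/2\le|t|<R$ write $x=1-|t|$ and $y=kx$. Then $y>1/2$ and $\log(R/|t|)\le2x$. Call $t$ \emph{good} if $y\ge16$ and
\[
x\,|h'/h|\le y^{1/4},\qquad x^2\,|(h'/h)'|\le y^{1/2}\qquad\text{for } h=D,\ g,\ g-1 .
\]
Call the other points of this annulus \emph{bad}. At a good point, $|\eta_a|\le2y^{-3/4}\le1/4$ and $|\eta_a'|\le4/(x\sqrt y)$. Hence $1/2\le|\Pi|\le2$ and $|\Pi'/\Pi|\le12/(x\sqrt y)$.

A fixed M\"obius map changes spherical derivatives by a bounded factor. Using this and the identity $h^\#=|h'/h|/(|h|+|h|^{-1})$, we obtain from \eqref{Q}
\[
f^\#\le C\,(Q\Pi)^\#\le C\Bigl(Q^\#+\frac1{x\sqrt y}\Bigr)
\]
at good points. At these points we also have $|t|\le1-16/k$, so $\log(R/|t|)\le2\log(r/|t|)$. Consequently
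\[
\int_{\rm good}(f^\#)^2\log\frac R{|t|}\dd\omega\le C\,T_0(r,Q)+C\int_{16/k}^{1/2}\frac{\mathrm dx}{kx^2}\le C\log\tau .
\]

\emph{Step 3: the bad points.} On a circle with $y\ge16$ we have $R-|t|\ge x/2$. Lemma \ref{logder} with $\Lambda=y^{1/4}/2$ shows that its bad points have angular measure at most $C\tau y^{-1/8}$. Therefore
\[
\int_{\rm bad}\frac{\mathrm d\omega}{x}\le C\int_{1/2}^{16}\frac{\mathrm dy}y+C\int_{16}^\infty\min\{1,\tau y^{-1/8}\}\frac{\mathrm dy}y\le C\log\tau .
\]
The sum $J$ of Lemma \ref{area} is bounded for both $f$ and $g$. That lemma gives
\[
\int_{\rm bad}(f^\#)^2\log\frac R{|t|}\dd\omega\le C\log\tau .
\]

\emph{Step 4: conclusion.} The disk $|t|<1/2$ contributes at most $C\,T_0(3/4,f)$ to $T_0(R,f)$. Both $T_0(3/4,f)$ and $T_0(3/4,g)$ are bounded, by \eqref{fmt} and because the $F_k$ are locally uniformly bounded. Altogether $T_0(R,f)\le C\log\tau$.

Every property we used is symmetric in $f$ and $g$, once $D$ is replaced by $-D$. Exchanging the two functions gives $T_0(R,g)\le C\log\tau$. Thus $\tau\le C\log\tau$, as required.
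\end{proof}

The next two lemmas transfer Proposition \ref{key} to limit words.

\begin{Lemma}\label{countable}
Let $\Omega$ be a set of sequences $(w_j)_{j\ge0}$ over a finite set of integers, with $\sigma\Omega\subset\Omega$. Let $\ell$ be a polynomial and put $\Phi_w(t)=\ell(t)/(1-t)+\sum_{j\ge0}w_jt^j$. If the sums $\Bl(\Phi_w)$, for $w\in\Omega$ with $\Phi_w\not\equiv0$, are uniformly bounded, then $\Omega$ is countable.
\end{Lemma}

\begin{proof}
There are only countably many isolated points of $\Omega$, and only countably many eventually periodic sequences. Suppose that some $w\in\Omega$ is neither. Then $\Phi_w$ is not rational. For $m$ larger than the order of $\Phi_w$ at the origin, the polynomial
\[
c=\Phi_w-t^m\Phi_{\sigma^mw}=\ell\,q_{m-1}+\sum_{j<m}w_jt^j
\]
is not zero. Since $w$ is not isolated, for infinitely many $k>m$ there is $w'\in\Omega$ that first differs from $w$ at the index $k$. Then $\Phi_{w'}=\Phi_w+t^kE_k$, where $E_k$ has uniformly bounded integer coefficients and $|E_k(0)|\ge1$. Moreover $\Phi_{w'}-c=t^m\Phi_{\sigma^mw'}$. For large $k$ neither $\Phi_{w'}$ nor $\Phi_{w'}-c$ is zero, so their Blaschke sums are bounded. By Proposition \ref{key}, $\Phi_w$ has bounded characteristic. By Theorem \ref{cantor}, $\sum w_jt^j$ is rational, which is a contradiction.
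\end{proof}

\begin{Lemma}\label{recurrent}
If $z$ is recurrent and not periodic, then $\Omega(z)$ is uncountable.
\end{Lemma}

\begin{proof}
It suffices to show that the compact set $\Omega(z)$ has no isolated point. Suppose that $w$ is the only limit word beginning with $w_0\cdots w_m$. The word $z_nz_{n-1}\cdots z_1$ begins in this way for infinitely many $n$. By recurrence, each such word is the beginning of a limit word, and hence of $w$. Taking two such indices $n<n'$, we see that $\sigma^{p}w$ begins with $w_0\cdots w_m$, where $p=n'-n$. Thus $\sigma^pw=w$. So arbitrarily long prefixes of $z$ have period $p$, and $z$ is periodic.
\end{proof}

For the total distance we use a simpler argument. It is modelled on the Wronskian proof of the Mason--Stothers theorem.

\begin{Lemma}\label{wronskian}
Let $G_n$ be any polynomials of degree at most $n+1$ that converge locally uniformly in $\D$ to some $G\not\equiv0$, and put $H_n=G_{n+1}-G_n$. Suppose that, along an infinite set of indices $n$:
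\begin{enumerate}
\item[(a)] the $H_n$ are uniformly bounded on $S^1$;
\item[(b)] $t^{-n-1}H_n$ tends to a polynomial $\ell\not\equiv0$, locally uniformly in some annulus $\rho_0<|t|<1$;
\item[(c)] $\mean{\log|G_nG_{n+1}|}{1}$ is bounded above.
\end{enumerate}
Then $G$ has bounded characteristic.
\end{Lemma}

\begin{proof}
We first note that every nonzero polynomial $P$ satisfies
\begin{equation}\label{half}
\mean{|P'/P|^{1/2}}{1}\le C(\deg P)^{1/2}.
\end{equation}
Indeed, on $S^1$ the term $t/(t-\lambda)$ is the conjugate of $1/(1-\bar\lambda t)$ if $|\lambda|\le1$, and equals $1-1/(1-t/\lambda)$ if $|\lambda|>1$. Summing over the $n_1$ zeros of the first kind and the $n_2$ zeros of the second kind gives $tP'/P=\bar h_1+n_2-h_2$. Here $h_i$ is holomorphic in $\D$, with $\operatorname{Re}h_i\ge0$ and $h_i(0)=n_i$. Now $|h_i|^{1/2}\le\sqrt2\operatorname{Re}h_i^{1/2}$, and \eqref{half} follows from the mean value property and Fatou's lemma.

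Let $W_n=G_nH_n'-G_n'H_n$. By (b), $W_n/(nt^n)\to G\ell$ locally uniformly in the annulus. Fix $\rho\in(\rho_0,1)$ such that $G\ell\neq0$ on $|t|=\rho$. By Rouch\'e's theorem, $W_n$ has at least $n$ zeros in $|t|<\rho$ for large $n$. Jensen's formula gives
\[
\mean{\log|W_n/n|}{1}\ge\mean{\log|W_n/n|}{\rho}+n\log(1/\rho)\ge-C .
\]
Up to sign, $W_n$ is the Wronskian of any two of $G_n,G_{n+1},H_n$. Let $L_n$ be the sum of the moduli of the logarithmic derivatives of these three polynomials. Then
\[
|W_n|\max\{|G_n|,|H_n|\}\le|G_nG_{n+1}H_n|\,L_n .
\]
Divide by $|W_nH_n|$, take logarithms, and average over $S^1$. By \eqref{half} and concavity, $\mean{\log(L_n/n)}{1}\le C$, so (c) yields $m(1,G_n/H_n)\le C$. By (a), $m(1,G_n)\le C$. Subharmonicity then gives $m(r,G)=\lim m(r,G_n)\le C$ for every $r<1$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{main}]
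(i) Let $p$ be the eventual period. Then $(1-t^p)P_n$ has a bounded number of nonzero coefficients, all bounded. Hence $m(1,G_n)=m(1,P_n)\le C+m(1,1/(1-t^p))$. By \eqref{jensen} with $\epsilon=0$, the sequence $\Delta_n$ is bounded, and so is $\mu$. Moreover $\Omega(z)$ is finite, and $G$ and the $F_w$ are nonzero rational functions. By Hurwitz' theorem, $\nu(\epsilon)$ is at most the total number of their zeros in $\D$.

(ii) By Lemma \ref{recurrent} we may assume that $\Omega(z)$ is uncountable. The zeros of $P_n$ in $\D$ are eigenvalues, so Hurwitz' theorem gives $\Bl(F_w)\le\sup_\epsilon\mu(\epsilon)$ for all $w\in\Omega(z)$. If this supremum were finite, Lemma \ref{countable} applied to $\Phi_w=F_w/V$ would make $\Omega(z)$ countable. As $\mu$ is monotone, $\mu(\epsilon)\to\infty$.

Since the eigenvalues are bounded, grouping them by the dyadic size of $d(\lambda)$ gives
\[
\mu(\epsilon)\le C_\beta\sum_{j\ge1}2^{-j}\nu(2^{-j}).
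\]
So the series diverges, and its terms cannot be $O(j^{-1-\gamma})$. This shows that the first statement in \eqref{lower} always implies the second.

(iii) By Jensen's formula,
\[
\mean{\log|G_n|}{1}=\log\beta+\sum_\lambda\log^+|\lambda|\le\log\beta+\Delta_n .
\]
By \eqref{Gn}, uniformly for $|t|\le1$,
\[
G_{n+1}(t)-G_n(t)=t^{n+1}\bigl(1+(Vz_{n+1}-\beta-A)t\bigr)+O(n\beta^{-n}).
\]
Suppose that $\Delta_n+\Delta_{n+1}$ is bounded along a subsequence. We may assume that $z_{n+1}$ is constant on it. Lemma \ref{wronskian} applies with $\rho_0=1/\beta$, so $G$ has bounded characteristic. By Theorem \ref{cantor}, $z$ is eventually periodic. This contradiction proves the first claim.

For the second claim we use the classical device of averaging Jensen's formula over a parameter. Write $G^\beta$ for $G$. If $\mu$ is bounded for a given $\beta$, then $\Bl(G^\beta)<\infty$ by Hurwitz' theorem, and so
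\[
\chi(\beta)=\sup_{r<1}\mean{\log|G^\beta|}{r}<\infty.
\]
Each of these means is continuous in $\beta$, so $\chi$ is lower semicontinuous. It suffices to show that $\chi$ cannot be bounded on a compact set $X\subset(1,\infty)$ of positive measure. Put
\[
Y(t)=(1-t)\sum_{j\ge1}z_jt^{j+1},\qquad
\Psi_\beta(t)=\frac{(1-t)G^\beta(t)}V=1-\frac1\beta-\frac{\beta+A}V\,t+Y(t).
\]
Let $t=re^{\ii\theta}$ with $\sin\theta\ne0$, and let $\beta\in X$. Then $|\Psi_\beta(t)|\ge|Y(t)|-C$. Also
\[
|\Psi_\beta(t)|\ge|\operatorname{Im}(e^{-\ii\theta}\Psi_\beta(t))|=|\sin\theta|\,|\beta^{-1}-\xi|,
\]
where $\xi=\xi(t)$ is real and independent of $\beta$. The mean of $\log|\beta^{-1}-\xi|$ over $X$ is bounded below uniformly in $\xi$. Use the first inequality when $|Y(t)|\ge2C$ and the second otherwise. This gives
\[
\frac1{|X|}\int_X\log|\Psi_\beta(t)|\dd\beta\ge\log^+|Y(t)|+\log|\sin\theta|-C' .
\]
Since $\mean{\log|\Psi_\beta|}{r}\le\chi(\beta)$, averaging in $\theta$ yields $m(r,Y)\le\sup_X\chi+C''$ for all $r<1$. If $\chi$ were bounded on $X$, Theorem \ref{cantor} would again make $z$ eventually periodic.
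\end{proof}

\section{Examples, Concluding Remarks, Open Problems}\label{sec:end}

Theorem \ref{main} and Observation \ref{upper} show that, for recurrent $z$ and every $\beta>1$,
\[
\limsup_{\epsilon\to0}\frac{\log^+\nu(\epsilon)}{\log(1/\epsilon)}=\begin{cases}0&\text{if $z$ is periodic},\\ 1&\text{otherwise}.\end{cases}
\]
The second case includes the Thue--Morse sequence and all Sturmian sequences. The following example shows that no rate can be attached to the divergence of $\mu$ in \eqref{lower}.

\begin{Proposition}
Let $\psi\ge1$ be any function on $(0,1]$ with $\psi(\epsilon)\to\infty$ as $\epsilon\to0$. There is a recurrent, non-periodic $z$ such that $\mu(\epsilon)\le C_\beta\,\psi(\epsilon)$ for all $\beta>1$ and $0<\epsilon\le1$.
\end{Proposition}

\begin{proof}
Choose integers $2\le p_1<p_2<\cdots$, each dividing the next, such that $\psi(\epsilon)\ge i$ for $\epsilon<1/p_i$. Put
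\[
z_j=\sum_{i:\ p_i\mid j}(-1)^{i-1}\in\{0,1\}.
\]
Then $z_{j+p_i}=z_j$ for $1\le j<p_i$, so $z$ is recurrent. A period $p$ would force $z_{p_i}=z_{p_i+p}=z_p$ for all large $i$, whereas $z_{p_i}$ alternates. So $z$ is not periodic.

Let $r=1-\epsilon/4$ and $I=\#\{i:p_i<1/\epsilon\}$, so that $I\le\psi(\epsilon)$. Consider either of the sums $\sum_{j\le n}z_jt^{n-j}$ and $\sum_{j\le n}z_jt^{j+1}$ on $|t|=r$. Each index $i\le I$ contributes a geometric sum of modulus at most $2/|1-t^{p_i}|$. The indices $i>I$ together contribute coefficients in $\{0,\pm1\}$ on one residue class modulo $p_{I+1}$. Their total is at most $1/(1-r^{p_{I+1}})\le C$.

The means $\mean{|1-t^p|^{-1/2}}{r}$ are bounded uniformly in $p\ge1$ and $r$. Hence $\mean{|P_n|^{1/2}+|G_n|^{1/2}}{r}\le C_\beta(I+1)$. By concavity of the logarithm and \eqref{jensen}, $\mu(\epsilon)\le C_\beta\log(I+2)$.
\end{proof}

The same lemmas apply to the sections of any power series with bounded integer coefficients. We write $M(P)=\exp\mean{\log|P|}{1}$ for the Mahler measure.

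\begin{Theorem}\label{sections}
Let $a=(a_j)_{j\ge0}$ be a bounded sequence of integers with $a_0\neq0$, and let $s_n(t)=\sum_{j\le n}a_jt^j$.
\begin{enumerate}
\item[(i)] The measures $M(s_n)$ are bounded if and only if $a$ is eventually periodic.
\item[(ii)] If $\Omega(a)$ is uncountable, then the zeros $\lambda$ of $t^ns_n(1/t)$ satisfy
\[
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\sum_{0<|\lambda|<1-\epsilon}(1-|\lambda|)=\infty .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
If $a$ has eventual period $p$, then the polynomials $(1-t^p)s_n$ are uniformly bounded on $S^1$, so $M(s_n)=M((1-t^p)s_n)$ is bounded. Conversely, let $M(s_n)$ be bounded. We may assume that $a_{n+1}$ takes some nonzero value $\ell$ infinitely often. Along these $n$, Lemma \ref{wronskian} applies to $G_n=s_n$, with $H_n=\ell t^{n+1}$. Theorem \ref{cantor} then proves (i).

For (ii), note that $t^ns_n(1/t)\to\sum w_jt^j$ along a subsequence that defines $w\in\Omega(a)$. The claim follows from Hurwitz' theorem and Lemma \ref{countable} with $\ell=0$.
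\end{proof}

\begin{Observation}
Let $1=\sum_{j\ge1}b_j\beta^{-j}$ be the greedy expansion of $1$, and take $a=(1,-b_1,-b_2,\dots)$. When $n\ge2$ and $b_n\ne0$, the polynomial
\[
t^ns_n(1/t)=t^n-b_1t^{n-1}-\dots-b_n
\]
is the Parry polynomial of the base in which $1$ has the expansion $b_1\cdots b_n$ (see \cite{Parry,VG}). By Theorem \ref{sections}(i), these polynomials have bounded Mahler measure if and only if $\beta$ is a Parry number. So, for any other $\beta$, the Mahler measure estimate behind \cite[Theorem 3.2]{VG} cannot be replaced by a bound independent of $n$. If $\Omega(a)$ is uncountable, part (ii) also shows that the number of their roots at distance more than $\epsilon$ from $S^1$ admits no bound, for large $n$, that is independent of $\epsilon$.
\end{Observation}

\begin{Observation}\label{gauss}
In Theorem \ref{sections}(ii) it is not enough to assume that $a$ is not eventually periodic. By Gauss' identity
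\[
\sum_{j\ge0}t^{j(j+1)/2}=\prod_{j\ge1}\frac{1-t^{2j}}{1-t^{2j-1}},
\]
the series on the left has no zeros in $\D$. Its sections, each reversed with respect to its own degree, tend to $1$ in $\D$. Hence, for every $\epsilon>0$, all the zeros of the sections eventually lie within $\epsilon$ of $S^1$.
\end{Observation}

Two questions remain open. The first concerns sequences $z$ that are not eventually periodic but have only countably many limit words, such as the indicator sequence of the squares. For these we have proved \eqref{lower} only for almost every $\beta$. We do not know whether an exceptional $\beta$ exists, and Observation \ref{gauss} suggests that ruling one out would require the special form of \eqref{Gn}. The second question is the exact order of $\nu(\epsilon)$ for individual sequences, such as the Fibonacci sequence. Our lower bound holds only along a sequence of values of $\epsilon$, and it differs from the upper bound by a factor $(\log(1/\epsilon))^{2+\gamma}$.

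\begin{thebibliography}{99}
\bibitem{Ahl} L.~V. Ahlfors, \emph{Zur Theorie der \"Uberlagerungsfl\"achen}, Acta Math. 65 (1935), 157--194.
\bibitem{Ber} M.-J. Bertin, A. Decomps-Guilloux, M. Grandet-Hugot, M. Pathiaux-Delefosse, and J.-P. Schreiber, \emph{Pisot and Salem Numbers}, Birkh\"auser, Basel, 1992.
\bibitem{BS} J. Breuer and B. Simon, \emph{Natural boundaries and spectral theory}, Adv. Math. 226 (2011), 4902--4920.
\bibitem{Can} D.~G. Cantor, \emph{Power series with integral coefficients}, Bull. Amer. Math. Soc. 69 (1963), 362--366.
\bibitem{Erd} T. Erd\'elyi, \emph{On the zeros of polynomials with Littlewood-type coefficient constraints}, Michigan Math. J. 49 (2001), 97--111.
\bibitem{FLP} L. Flatto, J.~C. Lagarias, and B. Poonen, \emph{The zeta function of the beta transformation}, Ergodic Theory Dynam. Systems 14 (1994), 237--266.
\bibitem{GG} A.~A. Gol'dberg and V.~A. Grinshtein, \emph{The logarithmic derivative of a meromorphic function}, Math. Notes 19 (1976), 320--323.
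\bibitem{Hay} W.~K. Hayman, \emph{Meromorphic Functions}, Clarendon Press, Oxford, 1964.
\bibitem{Hel} H. Helson, \emph{On a theorem of Szeg\H{o}}, Proc. Amer. Math. Soc. 6 (1955), 235--242.
\bibitem{Parry} W. Parry, \emph{On the $\beta$-expansions of real numbers}, Acta Math. Acad. Sci. Hungar. 11 (1960), 401--416.
\bibitem{SMS} A.~J.~A. Schiavoni Piazza, D. Meadon, and S. Serra-Capizzano, \emph{The $\beta$ maps: strong clustering and distribution results on the complex unit circle}, arXiv:2311.12568.
\bibitem{Suz} S. Suzuki, \emph{Non-leading eigenvalues of the Perron--Frobenius operators for beta-maps}, arXiv:2410.00411.
\bibitem{Tsu} M. Tsuji, \emph{Potential Theory in Modern Function Theory}, Maruzen, Tokyo, 1959.
\bibitem{VG} J.-L. Verger-Gaugry, \emph{Uniform distribution of Galois conjugates and beta-conjugates of a Parry number near the unit circle and dichotomy of Perron numbers}, arXiv:0811.4288.
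\end{thebibliography}

\end{document}
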